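# Admissible Number of Iterations for Stable Sparse Recovery via Orthogonal Least Squares with Wide Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal least squares (OLS) recovers a $K$-sparse signal $\mathbf x\in\mathbb R^n$ from $\mathbf y=\mathbf{\Phi x}+\mathbf v\in\mathbb R^m$ with error $O(\|\mathbf v\|_2)$ under a restricted isometry condition whose order grows with the number $k$ of iterations. For Gaussian matrices, this condition requires $k=O(m/L)$, where $L=\log(n/m)$. We determine what happens for larger $k$. We assume that $\mathbf\Phi$ is Gaussian with normalized columns, $n\ge m^3$, $\log n=o(\sqrt m)$, $K$ is at most a small multiple of $m/L$, and $3K\le k\le\alpha_0m$ for a fixed $\alpha_0<1$. We show that, with probability tending to one, the worst-case ratio of error to noise stays bounded if and only if $k=O(m/L)$. Thus the range of iteration counts in the guarantee of Li, Zhang, Wen and Li has the largest possible order. The ratio is polynomially bounded in $L$ if and only if $k=O(m\sqrt{\log L/L})$. If $k/m\to\alpha>0$, it equals $(n/m)^{\psi(\alpha)+o(1)}$, where $\psi(\alpha)=\frac{\alpha}{1-\alpha}+\log(1-\alpha)$.

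*Mathematics subject classification:* 94A12, 65F22, 60B20.

*Key words:* Sparse signal recovery, Orthogonal least squares (OLS), Noise amplification, Gaussian matrices.

## 1. Introduction

A basic problem of compressed sensing is to estimate a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from

$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\tag{1.1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ has unit columns and $\mathbf v$ is unknown noise. The orthogonal least squares (OLS) algorithm [2] builds its estimate one column at a time, and the user has to decide when to stop it.

We write $\Omega=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $s_{\min}$ for the smallest singular value. For $\Lambda\subseteq\Omega$, $\mathbf\Phi_\Lambda$ is the corresponding column submatrix, and $\mathbf P^\perp_\Lambda$ projects onto the orthogonal complement of its range. Ties in Algorithm 1.1 are broken by a fixed ordering of $\Omega$.

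> **Algorithm 1.1.** The OLS algorithm
>
> **Input:** $\mathbf\Phi$, $\mathbf y$, number of iterations $k$.
>
> **Initialization:** $S^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$.
>
> **For** $j=1,\dots,k$:
> 1. Form $S^j$ by adding to $S^{j-1}$ a new index $i$ that minimizes $\|\mathbf P^\perp_{S^{j-1}\cup\{i\}}\mathbf y\|$.
> 2. Let $\mathbf x^j$ be the least squares solution supported on $S^j$, and let $\mathbf r^j=\mathbf y-\mathbf{\Phi x}^j$.
>
> **Output:** $\mathbf x^k$.

Uniform guarantees for OLS rest on the exact recovery condition [3] or on the following property.

**Definition 1.1 ([9]).** *The restricted isometry constant $\delta_K$ is the least $\delta$ such that $\big|\|\mathbf{\Phi x}\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2$ for all $K$-sparse $\mathbf x$. If $\delta_K<1$, then $\mathbf\Phi$ has the restricted isometry property (RIP) of order $K$.*

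For recovery in exactly $K$ iterations, the critical size of $\delta_{K+1}$ is of order $K^{-1/2}$ [4, 5]. An absolute constant suffices if $O(K)$ iterations are allowed. This was shown for orthogonal matching pursuit (OMP) in [6, 8] and for OLS by Foucart [7]. Li, Zhang, Wen and Li [1] reduced the count for OLS to $\lceil2.8K\rceil$. In particular, by [1, Corollary 2.1, Theorem 2.2 and Remark 2.1], there is an absolute constant $C$ such that

$$\delta_{4K}\le0.001\quad\Longrightarrow\quad\|\mathbf r^{3K}\|+\|\mathbf x^{3K}-\mathbf x\|\le C\|\mathbf v\|.\tag{1.2}$$

Their Theorem 2.2 also bounds the error at later iterations $k$, under the RIP of order $k+K$. For Gaussian matrices (see [1, Remark 2.2] and [10]), this covers $k=O(m/\log(n/m))$.

It is not obvious that such an upper limit is needed. The residual keeps decreasing with $k$. Moreover, equality-constrained $\ell_1$ minimization, whose solution may use $m$ columns, is stable for all noise vectors on Gaussian matrices [11]. The risk of selecting too many indices is mentioned in [4], and OMP run to completion on random noise is studied in [12]. We know of no published estimate of the worst-case error of OLS on Gaussian matrices beyond the RIP order. In this paper we prove that the upper limit is needed when $n\ge m^3$ and $\log n=o(\sqrt m)$, and we find the rate at which stability is lost beyond it.

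Section 2 states the results, Section 3 proves Theorem 2.1, and Section 4 concludes. The appendices contain the proof of Theorem 2.2 and the auxiliary results.

## 2. Sparse Recovery with OLS beyond the RIP Order

Let $\mathbf G\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1)$ entries and columns $\mathbf g_i$, and let $\mathbf\Phi_i=\mathbf g_i/\|\mathbf g_i\|$. Almost surely, any $m$ columns are linearly independent. We write $\hat{\mathbf r}=\mathbf r/\|\mathbf r\|$ and use the following standard form of the selection rule.

**Lemma 2.1 ([1, 4]).** *Let $\Lambda=S^j$, $d=m-|\Lambda|$ and $\mathbf r=\mathbf r^j\ne\mathbf 0$. The next index maximizes $|z_i|$ over $i\notin\Lambda$, where*

$$z_i=\frac{\sqrt d\,\langle\mathbf g_i,\hat{\mathbf r}\rangle}{\|\mathbf P^\perp_\Lambda\mathbf g_i\|},$$

*and $\|\mathbf r^{j+1}\|^2=(1-\max_iz_i^2/d)\|\mathbf r^j\|^2$.*

We call $z_i$ the *score* of $i$. The best stability constant after $k$ iterations is

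$$A_k=\sup\left\{\frac{\|\mathbf x^k-\mathbf x\|}{\|\mathbf v\|}:\ \|\mathbf x\|_0\le K,\ \mathbf v\ne\mathbf 0\right\}.$$

As in (1.2), the noise may depend on $\mathbf\Phi$. Let

$$L=\log\frac nm,\qquad\alpha=\frac km,\qquad\psi(\alpha)=\frac{\alpha}{1-\alpha}+\log(1-\alpha).$$

Fix $\alpha_0\in(0,1)$ and a sufficiently small absolute constant $c_0>0$. We let $m\to\infty$, with $n,K,k$ depending on $m$ and satisfying

$$n\ge m^3,\qquad\log n=o(\sqrt m),\qquad K\le c_0m/L,\qquad3K\le k\le\alpha_0m.\tag{2.1}$$

Then $m\le e^{L/2}$, $\log n\le3L/2$ and $L^2=o(m)$. The abbreviation w.h.p. means with probability tending to one. Unless stated otherwise, $c,C>0$ depend only on $\alpha_0$ and may change from line to line.

**Theorem 2.1.** *Under (2.1), w.h.p.,*

$$c\,e^{\psi(\alpha)L-C\alpha\sqrt{L\log L}}\ \le\ A_k\ \le\ C(1+\alpha L)\,e^{\psi(\alpha)L+C\alpha\log L}.\tag{2.2}$$

*Proof.* See Section 3. □

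Since $\psi'(\alpha)=\alpha/(1-\alpha)^2$, we have $\alpha^2/2\le\psi(\alpha)\le C\alpha^2$. This gives the following corollary.

**Corollary 2.1.** *Assume (2.1).*

1. *If $k/m\to\alpha_*>0$, then $(\log A_k)/L\to\psi(\alpha_*)$ in probability.*
2. *There is a constant $D$ with $A_k\le L^D$ w.h.p. if and only if $k=O(m\sqrt{\log L/L})$.*

For example, $m/2$ iterations amplify the worst noise by $(n/m)^{1-\log2+o(1)}$.

**Remark 2.1.** The two terms of $\psi$ have different sources. The inverse of the smallest singular value of a $k$-column submatrix is at most about $e^{L\alpha/(1-\alpha)}$. On the other hand, after $k$ iterations OLS has reduced the residual to at most about $(1-\alpha)^L$ times its initial size. These effects cancel to first order in $\alpha$. The lower bound shows that a single run of OLS can nearly attain both extremes.

When $k$ is a fixed multiple of $m/L$, the exponential factors in (2.2) tend to one. The next theorem shows that the factor $1+\alpha L$ is then necessary.

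**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. If (2.1) holds, $\tau\ge1$ is fixed and $k\ge\tau m/L$, then $A_k\ge c\tau$ w.h.p.*

*Proof.* See Appendix A. □

Combining the two theorems, we obtain the range of stable iteration counts.

**Corollary 2.2.** *Under (2.1), $A_k$ is bounded in probability if and only if $k=O(m/L)$. If $k=\lceil\tau m/L\rceil$ with $\tau\ge1$ fixed, then $c\tau\le A_k\le C\tau$ w.h.p.*

**Remark 2.2.** We prove the lower bounds with $\mathbf x=\mathbf 0$ and $\mathbf v=\mathbf y$. They also hold for each prescribed signal $\mathbf x$: take $\mathbf v=R\mathbf y-\mathbf{\Phi x}$ and let $R\to\infty$.

**Remark 2.3.** Several ingredients come from earlier work. Proposition D.1 adapts the conditional second moment method of Reeves, Xu and Zadik [13] to continuous coefficients; see also [19]. The decaying coefficients in Section 3 are modeled on the power allocation of Joseph and Barron [14]. Lemma B.1 is a variant of the quotient property used in [11], and the triangular structure in Appendix A is in the spirit of Kahan's matrix [15]. Extreme singular values of square Gaussian submatrices are studied in [16]. Soussen et al. [3] showed that OLS can be steered to a prescribed set by rapidly decaying coefficients. Here the steering must be done at nearly the slowest decay that Lemma B.1 permits.

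## 3. Proof of Theorem 2.1

We repeatedly use the following fact [17]: with probability at least $1-2e^{-u^2/2}$, the singular values of a $d\times p$ standard Gaussian matrix, $p\le d$, lie in

$$\big[\sqrt d-\sqrt p-u,\ \sqrt d+\sqrt p+u\big].\tag{3.1}$$

In particular, w.h.p. $\|\mathbf g_i\|=(1+o(1))\sqrt m$ for all $i$.

*Proof.* By [10] and the choice of $c_0$, we have $\delta_{4K}\le0.001$ w.h.p. The upper bound in (2.2) then follows from (1.2) and Lemma B.3 with $j=3K$.

For the lower bound we take $\mathbf x=\mathbf 0$. The choice $\mathbf y=\mathbf\Phi_1$ gives $A_k\ge1$, which settles the case $\alpha<L^{-1/2}$. Assume from now on that $\alpha\ge L^{-1/2}$.

**Step 1. A planted near-dependence.** Let $\kappa=1-\alpha_0$ and

$$s=k-\Big\lceil\frac{2m}L\Big\rceil,\quad\varepsilon=C_1e^{-sL/(m-s+1)},\quad\omega=10\sqrt{\frac L{\kappa m}},\quad b=\max\Big\{2,\Big\lfloor\frac{\varepsilon^2}{\omega^2}\Big\rfloor\Big\},$$

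where $C_1$ is the constant of Proposition D.1. Then $\varepsilon\to0$, and for large $m$ we have $s\ge k/2$, $b\le m/L$ and $\varepsilon^2/b\le2\omega^2$.

Let $B$ consist of the last $b$ indices. Fix $s$ disjoint groups of $\lceil e^L\rceil$ indices outside $B$, and form $I$ by choosing one index uniformly from each group. Let $\mathbf a=\sqrt{1-\varepsilon^2}\,\mathbf w/\|\mathbf w\|\in\mathbb R^I$, where the $w_i$ are independent and uniform on $[-2,-1]\cup[1,2]$.

In the *planted model*, the columns outside $B$ are independent standard Gaussian vectors, and

$$\mathbf g_i=\tilde{\mathbf g}_i+\frac{\mathbf G_I\mathbf a+\varepsilon\boldsymbol\xi}{\sqrt b},\qquad i\in B.\tag{3.2}$$

Here $\boldsymbol\xi$ is a new standard Gaussian vector, and the $\tilde{\mathbf g}_i$ are obtained from $b$ further such vectors by subtracting their average.

By Proposition D.1, it suffices to prove the lower bound w.h.p. in this model. We condition on $I$ and relabel it as $\{1,\dots,s\}$. Indices outside $I\cup B$ are called *outsiders*. For a vector with law $\mathcal N(\mathbf 0,V\mathbf I)$, we call $V$ its variance.

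**Step 2. The noise vector.** Put $\Delta=4\sqrt{\log L}$ and $t=\sqrt{2L}+2\Delta$. Starting from $\sigma_1=1$, define

$$c_j=\frac{t\sigma_j}{\sqrt{m-j}},\qquad\sigma_{j+1}^2=\sigma_j^2-c_j^2,\qquad1\le j\le s.$$

Then $c_{j+1}^2/c_j^2=1-(t^2-1)/(m-j-1)$. Since $t^4=o(m)$, we get

$$\frac Lm\le\log\frac{c_j}{c_{j+1}}\le\frac{CL}m,\qquad\sigma_s\ge c(1-\alpha)^{t^2/2}.\tag{3.3}$$

Set

$$\eta=\frac{c_s}{300\,\omega},\qquad\mathbf h=\eta\big(\boldsymbol\xi+\omega(\mathbf g_n-\mathbf g_{n-1})\big),\qquad\mathbf y=\sum_{i\in I}c_i\mathbf g_i+\mathbf h.$$

We have $\eta\ge c\sigma_s$, and $\mathbf h$ has variance $\eta^2(1+2\omega^2)\le\sigma_{s+1}^2$. Since $\mathbf g_n-\mathbf g_{n-1}=\tilde{\mathbf g}_n-\tilde{\mathbf g}_{n-1}$, the objects $\mathbf h$, $\mathbf a$ and $\mathbf G_{\Omega\setminus B}$ are independent.

By (3.2), $\varepsilon\boldsymbol\xi=b^{-1/2}\sum_{i\in B}\mathbf g_i-\mathbf G_I\mathbf a$. Hence $\mathbf y$ is a combination of the $\mathbf g_i$, $i\in I\cup B$, and its coefficients on $B$ have norm at least $\eta/\varepsilon$. Also $\|\mathbf y\|\le2\sqrt m$ w.h.p. Writing $\mathbf y=\mathbf{\Phi x}^*$ with $\mathbf x^*$ supported on $I\cup B$, we obtain

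$$\frac{\|\mathbf x^*\|}{\|\mathbf y\|}\ge\frac{c\,\sigma_s}\varepsilon\ge c\,e^{\psi(\alpha)L-C\alpha\sqrt{L\log L}}.\tag{3.4}$$

It remains to show that $\mathbf x^k=\mathbf x^*$ w.h.p.

**Step 3. Estimates for the scores.** Let $\mathbf g_i^0=\mathbf g_i$ for $i\in I$, and $\mathbf g_i^0=\tilde{\mathbf g}_i+\varepsilon\boldsymbol\xi/\sqrt b$ for $i\in B$. For $i\in B$, let $c_i$ be the coordinatewise covariance of $\mathbf g_i^0$ and $\mathbf h$. Then

$$|c_i|\le3\omega\eta=c_s/100\quad(i\in B),\qquad c_n\ge\omega\eta.\tag{3.5}$$

A *level* is a number $\lambda=2^jc_s\le c_1$ with $j\ge0$ an integer. There are $O(L)$ levels. We call $\Lambda\subseteq\Omega\setminus B$ *regular at level $\lambda$* if it contains at most $m/L^2$ outsiders and

$$c_i\ge\lambda/10\quad(i\in I\cap\Lambda),\qquad c_i\le80\lambda\quad(i\in I\setminus\Lambda).$$

By (3.3), there are at most $e^{Cm/L}$ regular sets. For such a set, write

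$$d=m-|\Lambda|,\qquad\mathbf r=\mathbf P_\Lambda^\perp\mathbf y,\qquad\sigma^2=\operatorname{var}(\mathbf h)+\sum_{i\in I\setminus\Lambda}c_i^2,\qquad\mu_i=\frac{c_i\sqrt d}\sigma.$$

We compare $z_i$ with $\mu_i$. Given $i$ and $\lambda$, let

$$U=\begin{cases}B\cup\{i\}\cup\{j\in I:c_j<\lambda/10\},&i\in I,\\B,&i\in B.\end{cases}$$

Let $\mathbf h_U=\mathbf h+\sum_{j\in U\cap I}c_j\mathbf g_j$, let $V$ be its variance, and put

$$\boldsymbol\zeta_{i,\lambda}=\mathbf g_i^0-\frac{c_i}V\mathbf h_U.$$

This Gaussian vector is uncorrelated with $\mathbf h_U$ and with the columns outside $U$. It is therefore independent of $(\mathbf y,\mathbf G_{\Omega\setminus U})$. Its variance is at most that of $\mathbf g_i^0$.

If $\Lambda$ is regular at level $\lambda$ and $i\in(I\setminus\Lambda)\cup B$, then $U\cap\Lambda=\emptyset$, $V\le\sigma^2$, and

$$c_i^2/V\le CL/m.\tag{3.6}$$

For $i\in B$, this follows from (3.5). For $i\in I$, it suffices to show that $V\ge c\lambda^2m/L$. If $c_s\ge\lambda/20$, the variance of $\mathbf h$ is already this large. Otherwise, (3.3) provides at least $cm/L$ indices with $c_j\in[\lambda/20,\lambda/10)$. In particular, (3.6) gives $\mu_i=O(\sqrt L)$.

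For fixed $\Lambda$, the residual is the projection of the sum of $\mathbf h_U$ and an independent Gaussian vector, both independent of $\mathbf G_\Lambda$. Apply (3.1) with $p\le2$ and $u=C\sqrt{m/L}$, and take a union bound. W.h.p., for all regular $\Lambda$ and all the sets $U$ just considered,

$$\|\mathbf r\|^2=\sigma^2\big(d+O(m/\sqrt L)\big),\qquad\langle\mathbf h_U,\mathbf r\rangle=Vd+O\big(\sigma\sqrt V\,m/\sqrt L\big).\tag{3.7}$$

In the same way, $\|\mathbf P_\Lambda^\perp\mathbf g_i\|^2=v_i\,d\,(1+O(L^{-1/2}))$ for all $i\notin\Lambda$. Here $v_i=1$ for $i\notin B$, while $1\ge v_i\ge\operatorname{var}(\mathbf g_i^0)\ge1/2$ for $i\in B$. From (3.6) and (3.7),

$$\langle\mathbf g_i^0,\hat{\mathbf r}\rangle=\mu_i+\langle\boldsymbol\zeta_{i,\lambda},\hat{\mathbf r}\rangle+O(1).\tag{3.8}$$

Moreover, $\|\mathbf r\|\ge e^{-CL}\|\mathbf y\|$. Thus Lemma C.1 applies whenever the set selected by OLS is regular.

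Let $N_{i,\lambda}=N(\boldsymbol\zeta,U)$ be the variable of Lemma C.1, where $\boldsymbol\zeta$ is $\boldsymbol\zeta_{i,\lambda}$ scaled to variance one. The following statements hold w.h.p.

(a) All $N_{i,\lambda}$ are at most $1.1\sqrt L$. Indeed, there are $O(mL)$ of them, and $m\le e^{L/2}$.

(b) Call $i\in I$ *good* if $N_{i,\lambda}\le\Delta$ for all levels, and *bad* otherwise. At most $m/L^2$ indices are bad, by Lemma C.1 and Markov's inequality.

(c) Call an outsider *exceptional* if $N(\mathbf g_i,\{i\})>\sqrt{2L}+1$. At most $m/L^2$ outsiders are exceptional, because their expected number is at most $CmL^3e^{-\sqrt{2L}}$.

(d) No outsider ever has $|z_i|>3\sqrt L$. At each step of the run with column $i$ deleted, $z_i/\sqrt d$ is a coordinate of a uniform unit vector in $\mathbb R^d$. The failure probability is therefore at most $2nme^{-9L/2}$.

(e) Whenever the selected set is regular, $|\langle\mathbf G_I\mathbf a,\hat{\mathbf r}\rangle|\le L^{0.4}$.

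To see (e), note that the run with $B$ deleted is independent of $\mathbf a$. The signs of the $a_i$ are independent, and $|a_i|\le2/\sqrt s$. Conditionally on $(\mathbf y,\mathbf G_{\Omega\setminus B})$, the map $N(\cdot,B)$ is a seminorm. By Jensen's inequality, its mean does not decrease if we replace $\mathbf a$ by $C/\sqrt s$ times a standard Gaussian vector, and then enlarge the covariance of the resulting vector in $\mathbb R^m$ to $C^2\|\mathbf G_I\|^2\mathbf I/s$. Thus Lemma C.1 gives
$$\mathbb EN(\mathbf G_I\mathbf a,B)\le C\sqrt{(m/s)\log L}=o(L^{0.4}),$$
and Markov's inequality proves (e).

Consequently, whenever the selected set is regular at level $\lambda$,

$$\begin{aligned}
|z_i-\mu_i|&\le N_{i,\lambda}+O(1),&&i\in I\setminus\Lambda,\\
|z_i|&\le2|\mu_i|+(1.1+o(1))\sqrt L,&&i\in B,\\
|z_i|&\le\sqrt{2L}+O(1),&&i\text{ a nonexceptional outsider}.
\end{aligned}\tag{3.9}$$

**Step 4. OLS selects all of $I$.** For the current selected set $\Lambda$, let $c_*$ be the largest $c_i$ among the unselected good indices. If there is none, let $c_*=c_s$. Note that $c_*$ never increases. We prove by induction that the following holds up to and including the time at which $I$ is exhausted:

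(H) $\Lambda\cap B=\emptyset$, every outsider in $\Lambda$ is exceptional, $c_i\ge c_*/10$ on $I\cap\Lambda$, and $c_i\le40c_*$ on $I\setminus\Lambda$.

By (b) and (3.3), (H) holds initially. It implies that $\Lambda$ is regular at the level $\lambda\in(c_*/2,c_*]$. Suppose that (H) holds and $I\not\subseteq\Lambda$, and put $\mu_*=c_*\sqrt d/\sigma$.

Assume first that $c_*=c_p$ for an unselected good index $p$. All unselected indices of $I$ before $p$ are bad, so

$$\sigma^2\le\sigma_p^2+(40c_p)^2m/L^2=\sigma_p^2(1+O(1/L)).$$

Also $|\Lambda|\le p+Cm/L$ by (H) and (3.3). Hence $\mu_*\ge t-o(1)$ and $|z_p-\mu_*|\le\Delta+O(1)$.

If no good index remains, then $\sigma=(1+o(1))\eta$ and $\mu_*\ge2000\sqrt L$. Every $p\in I\setminus\Lambda$ then has $z_p\ge0.99\mu_*$. In both cases,

$$\mu_*\ge1.41\sqrt L,\qquad\max_i|z_i|\ge\max\{0.99\mu_*,\ \sqrt{2L}+\Delta/2\}.$$

By (3.9), the next index is not a nonexceptional outsider. If $i\in B$, or if $i\in I$ and $c_i<c_*/10$, then (a), (3.5) and (3.9) give

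$$|z_i|\le0.1\mu_*+(1.1+o(1))\sqrt L<0.9\mu_*.$$

Such an index is not selected either. This preserves the first three parts of (H).

The last part needs checking only when $c_*$ decreases, which requires that the good index $p$ be selected. In that case, $z_i\le z_p$ for all $i\in I\setminus\Lambda$. Therefore $\mu_i\le\mu_*+(1.1+o(1))\sqrt L\le2\mu_*$, that is, $c_i\le2c_*$.

The new value of $c_*$ is at least $c_*/20$. This is clear if $c_s\ge c_*/20$. Otherwise, at least $cm/L$ indices have $c_i\in[c_*/20,c_*/10)$. They are all unselected, and by (b) one of them is good. This completes the induction.

Thus OLS reaches a regular set $\Lambda_0=I\cup W$, where $W$ consists of at most $m/L^2$ outsiders.

**Step 5. OLS completes the representation.** We show that, from $\Lambda_0$ until the residual vanishes, some index of $B$ has $|z_i|>3\sqrt L$. By (d), only indices of $B$ are then selected.

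If $b=2$, then $\mu_n\ge(10-o(1))\sqrt L$ at $\Lambda_0$, by (3.5). Hence $z_n\ge8\sqrt L$ by (3.8), (a) and (e). Once one index of $B$ has been selected, the residual is parallel to the projection of the other column. That column has $|z_i|=\sqrt d>3\sqrt L$.

If $b\ge3$, then $\varepsilon/\sqrt b\ge\omega$. Let $d_0=m-|\Lambda_0|$, and let $\mathbf G_B^0$ have the columns $\mathbf g_i^0$, $i\in B$. We have $\mathbf P^\perp_{\Lambda_0}\mathbf G_B=\mathbf P^\perp_{\Lambda_0}\mathbf G_B^0$. The matrix $\mathbf G_B^0$ is independent of $\mathbf G_{\Omega\setminus B}$, and the covariance of its rows has eigenvalues $1$ and $\varepsilon^2$. By (3.1) and a union bound over $W$, w.h.p. the singular values of $\mathbf P^\perp_{\Lambda_0}\mathbf G_B$ lie between $(1-o(1))\varepsilon\sqrt{d_0}$ and $(1+o(1))\sqrt{d_0}$. At each subsequent step, Lemma C.2 gives an index $i\in B$ with

$$|z_i|\ge(1-o(1))\sqrt{\kappa m}\,\varepsilon/\sqrt b\ge9\sqrt L.$$

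The residual therefore vanishes within $s+m/L^2+b\le k$ iterations, using only indices in $I\cup W\cup B$. By linear independence, $\mathbf x^k=\mathbf x^*$. Now (3.4) proves the lower bound. □

## 4. Conclusion

We have studied the worst-case error of OLS on Gaussian matrices under (2.1). Stability with a fixed constant holds exactly for $k=O(m/L)$, which is the range reached by the RIP analysis of [1]. The constant grows linearly in $kL/m$ on that scale, and it is $(n/m)^{\psi(\alpha)+o(1)}$ after $\alpha m$ iterations. The proofs do not cover $n<m^3$. The lower bounds use noise that depends on the matrix, and we make no claim that they hold for independent random noise.

## Appendix A

**Proof of Theorem 2.2.**

*Proof.* Since $A_k\ge1$, we may assume that $\tau$ exceeds a large absolute constant. By Theorem 2.1, we may also assume that $\alpha\le L^{-1/3}$. The notation below is local, and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\tau$. Put

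$$\gamma=2/\tau\le0.01,\qquad J=\lfloor\gamma^{-2}\rfloor,\qquad b=\lfloor\gamma m/L\rfloor,\qquad\theta=L^{-1/2},$$

$$\beta=\sqrt{2\gamma},\qquad q=\sqrt{1+2\gamma},\qquad\nu=\sqrt{1-2\gamma-\gamma^2}.$$

Then $1-6\gamma^2\le(\nu q)^2\le1$.

**Step 1. Construction.** Take $J$ disjoint pools of $\lfloor(n-1)/J\rfloor$ indices in $\Omega\setminus\{1\}$, and let $\mathbf u_0=\mathbf\Phi_1$. For $\ell=1,\dots,J$, let $I_\ell$ consist of the first $b$ indices $i$ of pool $\ell$ for which

$$t_i:=\langle\mathbf g_i,\hat{\mathbf u}_{\ell-1}\rangle\in[\sqrt{2L}-2,\ \sqrt{2L}-1],$$

and define

$$\mathbf h_\ell=\frac1{\sqrt{bm}}\sum_{i\in I_\ell}\mathbf g_i,\qquad\mathbf u_\ell=q\mathbf u_{\ell-1}-\frac\beta q\mathbf h_\ell.$$

The number of qualifying indices in a pool is binomial with mean much larger than $m$, so the construction succeeds w.h.p. Let $I=\bigcup_\ell I_\ell$ and

$$\mathbf y=\mathbf u_0+\sum_{\ell=1}^J\nu^\ell(\mathbf h_\ell-\beta\mathbf u_{\ell-1})=\mathbf{\Phi x}^*,$$

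where $\mathbf x^*$ is supported on $\{1\}\cup I$. The coefficient of $\mathbf\Phi_1$ in $\mathbf u_\ell$ is $q^\ell$, so

$$x_1^*=1-\beta\sum_{\ell=1}^J\nu^\ell q^{\ell-1}.\tag{A.1}$$

We condition on the sets $I_\ell$. For $i\in I_\ell$, we may then write

$$\mathbf g_i=\boldsymbol\xi_i+\big(t_i-\langle\boldsymbol\xi_i,\hat{\mathbf u}_{\ell-1}\rangle\big)\hat{\mathbf u}_{\ell-1},\tag{A.2}$$

where the $\boldsymbol\xi_i$ are independent standard Gaussian vectors, independent of $\mathbf g_1$ and the $t_i$. Call the indices outside $\{1\}\cup I$ outsiders. Given the chosen columns, the outsider columns are independent, and each has density at most twice the standard Gaussian density.

**Step 2. An ideal model.** Let $\mathbf u_0$ and $\mathbf e_i$, $i\in I$, be orthonormal, and replace $\mathbf g_i/\sqrt m$ by $\mathbf e_i+(\beta/\sqrt b)\mathbf u_{\ell-1}$ for $i\in I_\ell$. With $\bar{\mathbf e}_\ell=b^{-1/2}\sum_{i\in I_\ell}\mathbf e_i$, the definitions above become

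$$\mathbf h_\ell=\bar{\mathbf e}_\ell+\beta\mathbf u_{\ell-1},\qquad\mathbf u_\ell=\frac{\mathbf u_{\ell-1}-\beta\bar{\mathbf e}_\ell}q,\qquad\mathbf y=\mathbf u_0+\sum_\ell\nu^\ell\bar{\mathbf e}_\ell,$$

and $\|\mathbf u_\ell\|=1$.

Let $\mathbf\Gamma$ be the Gram matrix of the ideal columns. It acts as the identity on vectors supported on $I$ that have zero sum on every block $I_\ell$. On the orthogonal complement of these vectors, it is the Gram matrix of the linearly independent vectors $\mathbf u_0,\mathbf h_1,\dots,\mathbf h_J$, which does not depend on $b$. Thus $\mathbf\Gamma$ and $\mathbf\Gamma^{-1}$ are bounded.

W.h.p., for every set $W$ of at most $m/L^2+1$ outsiders,

$$\Big\|\tfrac1m\mathbf G_{\{1\}\cup I\cup W}^{\mathsf T}\mathbf G_{\{1\}\cup I\cup W}-\mathbf\Gamma\oplus\mathbf I\Big\|=O(L^{-1/2}).\tag{A.3}$$

Indeed, by (3.1), the system formed by $\mathbf u_0$ and the $\boldsymbol\xi_i/\sqrt m$ is within $O(L^{-1/2})$ of an orthonormal system in operator norm. The vector with entries $(t_i-\langle\boldsymbol\xi_i,\hat{\mathbf u}_{\ell-1}\rangle)/\sqrt m$, $i\in I_\ell$, is within $O(L^{-1/2})$ of the constant vector with entries $\beta/\sqrt b$. Induction on $\ell$ in (A.2) gives (A.3) for $W=\emptyset$. For general $W$, apply (3.1) with $u=C\sqrt{m/L}$ to $\mathbf G_W$ and to its projection onto the span of the chosen columns. The union bound and the density bound together cost only $e^{O(m/L)}$.

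In particular, $\|\mathbf y\|^2\le(1-\nu^2)^{-1}+o(1)\le\beta^{-2}$. Since $(\nu q)^J\ge e^{-4}$, (A.1) gives

$$\|\mathbf x^*\|/\|\mathbf y\|\ge c\beta^2J-\beta\ge c'\tau\tag{A.4}$$

with absolute constants $c,c'>0$. By (A.3), $\langle\mathbf\Phi_1,\mathbf y\rangle=1+o(1)$, and all other correlations $\langle\mathbf\Phi_i,\mathbf y\rangle$ are $o(1)$. So OLS selects index $1$ first.

**Step 3. Average correlations.** Suppose that index $1$ has been selected. Let $F_l$ be the unselected part of $I_l$, let $F=\bigcup_lF_l$, and let $f_l=|F_l|/b$. In the ideal model, the correlation of a column in $F_l$ with the residual depends only on $l$. Denote it by $\rho_l/\sqrt b$.

The Gram matrix of the projected columns in $F$ is $((\mathbf\Gamma^{-1})_{FF})^{-1}$. Hence

$$(\mathbf I+\mathbf{QD})\boldsymbol\rho=\mathbf p,\qquad\|\mathbf r\|^2=\sum_lf_lp_l\rho_l,\qquad\mathbf D=\operatorname{diag}(f_l).$$

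Here $p_l$ is the coefficient of $\mathbf h_l$ in $\mathbf y$, and $\mathbf I+\mathbf Q$ is the $J\times J$ principal submatrix, corresponding to the $\mathbf h_l$, of the inverse Gram matrix of $\mathbf u_0,\mathbf h_1,\dots,\mathbf h_J$. If $F_l=\emptyset$, this equation defines $\rho_l$. Since

$$\det(\mathbf I+\mathbf{QD})=\det\big(\mathbf I-\mathbf D+\mathbf D^{1/2}(\mathbf I+\mathbf Q)\mathbf D^{1/2}\big)>0,$$

both $\boldsymbol\rho$ and $\|\mathbf r\|^2$ are uniformly continuous functions of $\mathbf f\in[0,1]^J$ that do not depend on $b$.

When $\mathbf f=(0,\dots,0,f_\ell,1,\dots,1)$ with $f_\ell>0$, the ideal residual is $\sum_l\sum_{i\in F_l}\nu^l\mathbf e_i/\sqrt b$. Therefore $\|\mathbf r\|^2\le\nu^{2\ell}/(1-\nu^2)$, $\rho_\ell=\nu^\ell$, and

$$\rho_l=\nu^l-\beta^2\sum_{j=\ell}^{l-1}f_j\nu^jq^{j-l},\qquad l>\ell.$$

The subtracted term is nonnegative and at most

$$\nu^\ell\beta^2(l-\ell)q^{-(l-\ell)}\le\frac{\nu^\ell\beta^2}{e\log q}\le0.75\,\nu^\ell.$$

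Thus $|\rho_l|\le\nu^{\ell+1}$ for $l>\ell$.

Now consider an actual selected set with at most $m/L^2$ outsiders and

$$f_l\le\theta\quad(l<\ell),\qquad f_\ell>\theta,\qquad f_l\ge1-\theta\quad(l>\ell).\tag{A.5}$$

By (A.3), the vector $(\langle\mathbf g_i,\mathbf r\rangle/\sqrt m)_{i\in F}$ and the number $\|\mathbf r\|^2$ differ from their ideal values by $O(L^{-1/2})$. For $l\ge\ell$, the average of this vector over $F_l$ therefore changes by $O((L\theta b)^{-1/2})=o(b^{-1/2})$.

Put $\mu=\sqrt{m/b}\,\nu^\ell/\|\mathbf r\|$. We conclude that $\mu^2\ge(2+\gamma-o(1))L$ and

$$\operatorname*{avg}_{i\in F_\ell}\langle\mathbf g_i,\hat{\mathbf r}\rangle=(1+o(1))\mu,\qquad\Big|\operatorname*{avg}_{i\in F_l}\langle\mathbf g_i,\hat{\mathbf r}\rangle\Big|\le(\nu+o(1))\mu\quad(l>\ell).\tag{A.6}$$

The diagonal entries of $\mathbf\Gamma$ and $\mathbf\Gamma^{-1}$ on $I$ are $1+O(1/b)$. Hence (A.3) also gives $z_i=(1+o(1))\langle\mathbf g_i,\hat{\mathbf r}\rangle$ for every unselected $i$. Finally, (A.6) implies $\mu\le2\sqrt m$, so $\|\mathbf r\|\ge e^{-L^2}\|\mathbf y\|$, as Lemma C.1 requires.

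**Step 4. The order of selection.** For distinct $i,j\in I_l$, the later stages of the construction depend on $\boldsymbol\xi_i$ and $\boldsymbol\xi_j$ only through their sum. Thus $\boldsymbol\zeta=(\boldsymbol\xi_i-\boldsymbol\xi_j)/\sqrt2$ is independent of $\mathbf y$ and of all columns other than $i$ and $j$. By (A.2), while both indices are unselected,

$$|\langle\mathbf g_i-\mathbf g_j,\hat{\mathbf r}\rangle|\le D_{ij}:=\sqrt2\,N(\boldsymbol\zeta,\{i,j\})+\sqrt2\,|\langle\boldsymbol\zeta,\hat{\mathbf u}_{l-1}\rangle|+1.$$

Lemma C.1 gives $\mathbb ED_{ij}^2\le C\log L$. Call $i\in I_l$ *bad* if $b^{-1}\sum_{j\in I_l\setminus\{i\}}D_{ij}>L^{0.4}$. This has probability $O(L^{-0.8}\log L)$, so w.h.p. at most $\theta b$ indices are bad. As in statement (c) of Section 3, w.h.p. at most $m/L^2$ outsiders are exceptional; the density bound costs only a factor of two.

Let $\ell$ be the first block with $f_\ell>\theta$. We claim that every selected outsider is exceptional and every selected index in a later block is bad. The claim holds after the first iteration, and it implies (A.5).

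By (A.6), some index of $F_\ell$ has score at least $(1-o(1))\mu$. An index in a later block that is not bad has

$$|z_i|\le(1+o(1))(\nu\mu+2L^{0.4})=(\nu+o(1))\mu.$$

A nonexceptional outsider has $|z_i|\le(1+o(1))\sqrt{2L}$. Neither kind of index can be selected next. Since $\ell$ never decreases, the claim follows by induction. After at most $1+Jb+m/L^2$ iterations, we therefore have $|F|\le J\theta b\le\tau mL^{-3/2}$.

**Step 5. The final error.** Let $j=\lceil\tau m/L\rceil\le k$. Since $Jb\le\tau m/(2L)$, at least $m/L$ iterations remain before iteration $j$. By Lemma B.2, every set of at most $2\tau m/L$ columns of $\mathbf\Phi$ has smallest singular value at least some $c_\tau>0$. By Lemmas C.2 and 2.1, each remaining iteration multiplies $\|\mathbf r\|^2$ by at most $1-c_\tau^2L^{3/2}/(\tau m)$. Hence, for some $c'_\tau>0$,

$$\|\mathbf r^j\|\le e^{-c'_\tau\sqrt L}\|\mathbf y\|,\qquad\|\mathbf x^j-\mathbf x^*\|\le\|\mathbf r^j\|/c_\tau=o(\|\mathbf y\|).$$

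Since $\psi(\alpha)L\le CL^{1/3}$, Lemma B.3 gives $\|\mathbf x^k-\mathbf x^j\|=o(\|\mathbf y\|)$. The theorem follows from (A.4). □

## Appendix B

**Lemma B.1.** *W.h.p., for every $\Lambda$ with $|\Lambda|\le\alpha_0m$ and every nonzero $\mathbf r$ orthogonal to the columns in $\Lambda$, we have $\max_{i\notin\Lambda}z_i^2\ge2L-6\log L$.*

*Proof.* Let $u^2=2L-4\log L$ and $d=m-|\Lambda|$. Condition on $\mathbf G_\Lambda$, and take a $1/m$-net of at most $(3m)^m$ points in the unit sphere of the orthogonal complement.

Fix a net point. For $i\notin\Lambda$, the component of $\mathbf P^\perp_\Lambda\mathbf g_i$ along this point exceeds $u$ with probability at least $ce^{-L}L^{3/2}$. Independently, the remaining component has squared norm at most $d$ with probability at least $1/2$. When both events occur, the cosine of the angle with the net point is at least $u/\sqrt{d+u^2}$.

The probability that no column has this property is at most $\exp(-cmL^{3/2})$. This permits a union bound over the $e^{O(mL)}$ sets and net points. Passing from the net to the sphere gives

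$$\max_iz_i^2\ge d\Big(\frac u{\sqrt{d+u^2}}-\frac1m\Big)^2\ge u^2-1.\qquad\square$$

**Lemma B.2.** *W.h.p., $s_{\min}(\mathbf\Phi_\Lambda)\ge ce^{-jL/(m-j)}$ whenever $|\Lambda|=j\le\alpha_0m$.*

*Proof.* The case $j=1$ is trivial. For $j\ge2$, [18, Proposition A.3] gives

$$\mathbb P\big(s_{\min}(\mathbf G_\Lambda)\le u\sqrt m\big)\le\Big(\frac{emu}{m-j+1}\Big)^{m-j+1}.$$

Take $u=ce^{-jL/(m-j)}$ with $c$ small, and use $\binom nj\le e^{jL+m}$. The total failure probability is at most $me^{-m}$. Normalizing the columns changes the bound by a factor $1+o(1)$. □

**Lemma B.3.** *W.h.p., for every $\mathbf y$ and every $j\le k$,*

$$\|\mathbf x^k-\mathbf x^j\|\le C(1+\alpha L)\,e^{\psi(\alpha)L+C\alpha\log L+CjL/m}\,\|\mathbf r^j\|.$$

*Proof.* By Lemmas 2.1 and B.1, for $j\le l\le k$,

$$\|\mathbf r^l\|\le\exp\Big(-\sum_{i=j}^{l-1}\frac{L-3\log L}{m-i}\Big)\|\mathbf r^j\|\le C\Big(\frac{m-l}{m-j}\Big)^{L-3\log L}\|\mathbf r^j\|.$$

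Divide $[j,k]$ into at most $1+2\alpha L$ integer intervals $[l,l']$ of length at most $m/L$. The vector $\mathbf x^{l'}-\mathbf x^l$ is supported on $S^{l'}$. Its image under $\mathbf\Phi$ is $\mathbf r^l-\mathbf r^{l'}$, whose norm is at most $\|\mathbf r^l\|$. By Lemma B.2,

$$\|\mathbf x^{l'}-\mathbf x^l\|\le Ce^{lL/(m-l)}\|\mathbf r^l\|\le Ce^{\psi(l/m)L+C\alpha\log L+CjL/m}\|\mathbf r^j\|.$$

Sum over the intervals and use the monotonicity of $\psi$. □

## Appendix C

For $U\subseteq\Omega$, run $k$ iterations of OLS on the same $\mathbf y$ with the columns in $U$ deleted. Let $N(\boldsymbol\zeta,U)$ be the maximum of $|\langle\boldsymbol\zeta,\hat{\mathbf r}\rangle|$ over those residuals of this run that satisfy $\|\mathbf r\|\ge e^{-L^2}\|\mathbf y\|$. The actual run agrees with this one until it selects an index of $U$. Hence

$$|\langle\boldsymbol\zeta,\hat{\mathbf r}^j\rangle|\le N(\boldsymbol\zeta,U)\quad\text{whenever}\quad S^j\cap U=\emptyset\ \text{ and }\ \|\mathbf r^j\|\ge e^{-L^2}\|\mathbf y\|.$$

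**Lemma C.1.** *Let $\boldsymbol\zeta$ be a standard Gaussian vector independent of $(\mathbf y,\mathbf G_{\Omega\setminus U})$. Conditionally on the latter, for $u\ge1$,*

$$\mathbb P\big(N(\boldsymbol\zeta,U)>u\big)\le CL^2u^2e^{-u^2/2},\qquad\mathbb EN(\boldsymbol\zeta,U)^2\le C\log L.$$

*Proof.* The residuals are projections of $\mathbf y$ onto decreasing subspaces, so $\langle\mathbf r^i,\mathbf r^j\rangle=\min(\|\mathbf r^i\|^2,\|\mathbf r^j\|^2)$. Thus the sequence $\langle\boldsymbol\zeta,\mathbf r^j\rangle$ has the law of a Brownian motion observed at the times $\|\mathbf r^j\|^2$.

Cover the relevant times by $O(L^2u^2)$ intervals of the form $[w,(1+u^{-2})w]$. By the reflection principle, the motion exceeds $u\sqrt w$ in absolute value on such an interval with probability at most $2e^{-(u^2-1)/2}$. This proves the first bound, and integration gives the second. □

**Lemma C.2.** *Let $F\cap\Lambda=\emptyset$, let $\mathbf y$ lie in the range of $\mathbf G_{\Lambda\cup F}$, and let $\mathbf r=\mathbf P^\perp_\Lambda\mathbf y\ne\mathbf 0$. For every $\Lambda_0\subseteq\Lambda$,*

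$$\max_{i\in F}|\langle\mathbf g_i,\hat{\mathbf r}\rangle|\ge|F|^{-1/2}\,s_{\min}\big(\mathbf P^\perp_{\Lambda_0}\mathbf G_{(\Lambda\cup F)\setminus\Lambda_0}\big).$$

*The same holds with $\mathbf\Phi$ in place of $\mathbf G$.*

*Proof.* Write $\mathbf r=\mathbf P^\perp_{\Lambda_0}\mathbf G_{(\Lambda\cup F)\setminus\Lambda_0}\mathbf w$, so that $\|\mathbf r\|\ge s_{\min}\|\mathbf w\|$. Since $\mathbf r$ is orthogonal to the columns in $\Lambda$,

$$\|\mathbf r\|^2=\sum_{i\in F}w_i\langle\mathbf g_i,\mathbf r\rangle\le\sqrt{|F|}\,\|\mathbf w\|\max_{i\in F}|\langle\mathbf g_i,\mathbf r\rangle|.\qquad\square$$

## Appendix D

**Proposition D.1.** *Assume (2.1) and $\alpha\ge L^{-1/2}$. If $C_1$ is large enough in terms of $\alpha_0$, the total variation distance between the planted law of $\mathbf G$ in (3.2) and the standard Gaussian law tends to zero.*

*Proof.* Let $\mathbf d=b^{-1/2}\sum_{i\in B}\mathbf g_i$, and extend $\mathbf a$ by zero to $\Omega\setminus B$. Under both laws, the centered columns $\tilde{\mathbf g}_i$ have the same distribution and are independent of $(\mathbf d,\mathbf G_{\Omega\setminus B})$. If $\varphi_\varepsilon$ denotes the density of $\mathcal N(\mathbf 0,\varepsilon^2\mathbf I)$, the likelihood ratio is

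$$Z=\mathbb E_{\mathbf a}\frac{\varphi_\varepsilon(\mathbf d-\mathbf G_{\Omega\setminus B}\mathbf a)}{\varphi_1(\mathbf d)}.$$

Under the Gaussian law, $\mathbb E[Z\mid\mathbf d]=1$. Let $\mathbf a'$ be an independent copy of $\mathbf a$, with support $I'$, and let $\rho=\langle\mathbf a,\mathbf a'\rangle$. Evaluating the bivariate normal density with correlation $\rho$ on the diagonal, row by row, gives

$$\mathbb E[Z^2\mid\mathbf d]=\mathbb E_{\mathbf a,\mathbf a'}\,(1-\rho^2)^{-m/2}\exp\Big(\frac{\rho\|\mathbf d\|^2}{1+\rho}\Big).\tag{D.1}$$

Since $\|\mathbf d\|^2\le2m$ w.h.p., it suffices to bound (D.1) by $1+o(1)$ on this event.

The probability that $|I\cap I'|=j$ is at most $\binom sje^{-jL}$. The nonzero entries of $\mathbf a$ have magnitudes between $1/(3\sqrt s)$ and $2/\sqrt s$, so $|\rho|\le4j/s$. The case $j=0$ contributes at most one.

For $1\le j\le s/8$, the integrand is at most $e^{10mj/s}\le e^{20j\sqrt L}$. These cases contribute at most

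$$\sum_{j\ge1}\big(me^{-L+20\sqrt L}\big)^j=o(1).$$

For $j>s/8$, put $\chi=(s-j)/s$ and condition on $I$ and $I'$. The exponential factor in (D.1) is at most $e^m$, and

$$1-\rho^2\ge1-|\rho|=\varepsilon^2+\tfrac12\min_\pm\|\mathbf a\pm\mathbf a'\|^2,\qquad\|\mathbf a\pm\mathbf a'\|^2\ge\chi/9.$$

We also have

$$\mathbb P(\|\mathbf a\pm\mathbf a'\|\le u)\le C^su^{j-1},\qquad u>0.\tag{D.2}$$

Indeed, fix $\mathbf a'$ and let $u\le1$. On the event in (D.2), the vector $\mathbf w_{I\cap I'}$ lies within $3u\sqrt s$ of a fixed segment of length at most $3\sqrt s$. This neighborhood is covered by $C/u$ balls in $\mathbb R^j$ of radius $4u\sqrt s$. Each ball has volume at most $(Cu)^j$, and the density of $\mathbf w_{I\cap I'}$ is at most one. For $u>1$, (D.2) is trivial.

Applying (D.2) at the dyadic multiples of $\sqrt{\varepsilon^2+\chi}$ and summing, we find that overlap $j$ contributes at most

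$$C^me^{-jL}(\varepsilon^2+\chi)^{-(m-j+1)/2}\tag{D.3}$$

to (D.1), where $C$ does not depend on $C_1$.

If $\chi\ge1/L$, then (D.3) is at most $C^me^{-sL/8}L^{m/2}\le e^{-m}$, because $sL\ge m\sqrt L/2$. If $\chi<1/L$, then $jL\ge sL-s$ and $\chi^{-\chi s/2}\le e^s$. In this case (D.3) is at most

$$C^me^{-sL}\varepsilon^{-(m-s+1)}=C^mC_1^{-(m-s+1)}\le e^{-m}$$

for large $C_1$. Summing over $j$ completes the proof. □
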